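\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bk}{\bm{k}}
\newcommand{\by}{\bm{y}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\one}{\bm{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\tp}{{\rm T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Growth Exponent of the Worst-Agent Tracking Error in Undirected Integrator Networks with Intermittent Communications}
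\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a common tracking consensus design, each follower runs a virtual chain of $n$ integrators, which is coupled to its neighbors while the network is ON and coasts while it is OFF. On undirected graphs, quadratic Lyapunov analysis bounds the root-mean-square error independently of the number $N$ of followers, but bounds an individual error only by $O(\sqrt N)$. This paper determines the true growth. The leader has bounded derivatives, the ON durations are bounded below, and the cycle durations are bounded above. The gain is positive and uniformly stabilizes all undirected networks whose scaled grounded Laplacian has smallest eigenvalue at least one. Over these networks, the largest ultimate error of a virtual agent is proved to be $N^{\theta+o(1)}$ with $\theta<1/2$. Although every eigenvalue is real, the exponent is given by a formula in the complex couplings that fail to stabilize a single agent. It is positive exactly when $n\ge2$. In that case the worst error stays bounded if and only if the eigenvalue bound is raised to order at least $\log N$. Finally, for a class of second-order gains and periodic schedules, lengthening the OFF intervals drives $\theta$ to $1/2$.
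\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{eader}-following control of multi-agent systems (MASs) is usually designed by separating the agent from the network. A gain is computed for one agent, and a scalar coupling then places the eigenvalues of the grounded Laplacian in the consensus region of that gain \cite{pecora,li2010,zhang2011}. Azarbahram \cite{azar} applies this principle to random nonlinear MASs with intermittent communications. Each follower tracks a virtual integrator chain, the chains exchange data during ON intervals only, and the coupling obeys $c_0\lambda_{\min}(\bm{\mathcal L}+\bm{\mathcal B})\ge1$. The network size $N$ appears explicitly in the constants of that analysis. The resulting ultimate bound on the Lyapunov function is of order $N$, which guarantees an error of order $\sqrt N$ to each agent. The graph is undirected, all modes are uniformly stable, and all agents are forced by the same leader, so one may suspect that this factor is an artifact. This paper asks how much of it is real.

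Several effects of network size are well understood. High-order consensus with fixed gains loses stability when the relevant Laplacian eigenvalue tends to zero \cite{tegling2023,tegling2019}. The coupling rule above excludes this. For undirected graphs, quadratic performance measures can be computed mode by mode; see \cite{pirani} for first-order agents. Such measures do not show how the error is distributed among the agents. Size-independent bounds for individual agents are available under small-gain conditions \cite{besselink} and for the differently structured serial consensus protocol \cite{hansson}.

The closest results concern string instability. With two integrators in the loop, disturbances grow along a predecessor-following platoon \cite{seiler}. They also grow exponentially along asymmetric bidirectional platoons whose eigenvalues are bounded away from zero \cite{tangerman,herman2015,herman2017}. The layer-symmetric motions of an undirected tree obey the equations of such a platoon, and our lower bound uses this mechanism. Those works treat weighted directed paths with permanent communication. They give no upper bound over general graphs, and their frequency-domain arguments do not cover aperiodic schedules.

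Our upper bound draws on semigroup theory. The $L^p$ numerical range of a symmetric sub-Markovian generator lies in a sector \cite{liskevich,haase}, and the $L^p$ spectrum of the Laplacian on hyperbolic space fills a parabolic region \cite{davies}. We adapt the computation behind the sector theorem so that it uses the spectral gap. The resulting region is a sector with a parabolic tip, and it turns out to be sharp for the tracking problem.

The contributions, which hold under Assumptions 1--3 below, are as follows. \textbf{(\textit{i})} The $O(\sqrt N)$ estimate is replaced by the exact growth exponent $\theta$ over all undirected networks obeying the coupling rule. The exponent of every $p$-th power mean of the errors, $p\ge2$, is also found. We know of no earlier matching bounds of this kind, even for permanent communication. \textbf{(\textit{ii})} The exponent is positive for every order $n\ge2$, whatever the gain and the schedule. \textbf{(\textit{iii})} For $n\ge2$, a lower bound on $c_0\lambda_{\min}(\bm{\mathcal L}+\bm{\mathcal B})$ guarantees a size-independent error to every agent if and only if it grows at least like $\log N$.

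Section II gives an estimate for grounded Laplacians and formulates the problem. Section III proves the three main theorems. Section IV treats two examples in closed form, and Section V concludes.

\section{Preliminaries and Problem Formulation}

Vectors and matrices are bold, $\iu$ is the imaginary unit, $\one$ is a vector of ones, and $\otimes$ is the Kronecker product. The space $\mathbb C^n$ carries the $\ell^1$ norm. A stacked vector $\by\in\mathbb C^N\otimes\mathbb C^n$ has components $\by_1,\dots,\by_n\in\mathbb C^N$, where $\by_q$ collects the $q$-th states of all agents. We put $\|\by\|_p=\sum_q\|\by_q\|_p$. Matrix norms are induced, so $\|\bX\otimes\bm Y\|_p\le\|\bX\|_p\|\bm Y\|$.

A \emph{network} consists of an undirected graph with weights $a_{i,j}=a_{j,i}\ge0$ and Laplacian $\bm{\mathcal L}$, pinning gains $\bm{\mathcal B}=\operatorname{diag}(b_i)$ with $b_i\ge0$, and a real coupling $c_0>0$. Write
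$$\bH=c_0(\bm{\mathcal L}+\bm{\mathcal B}),$$
and let $N_H$ be the number of followers. For $\gamma\ge1$, the class $\mathfrak N(N,\gamma)$ contains all networks with $N_H\le N$ and $\lambda_{\min}(\bH)\ge\gamma$. A network with $\lambda_{\min}(\bH)\ge1$ is called \emph{admissible}.

\begin{defn}
For $\mu\in\mathbb C$, let
\begin{equation}\label{vartheta}
\vartheta(\mu)=\tfrac12\big(1-\re\sqrt{1-\mu}\,\big),
\end{equation}
where the root has nonnegative real part. For $0<\nu<1$, let $\Omega_\nu$ be the set of all $x+\iu y$ such that
\begin{equation}\label{Omega}
x\ge(1-\nu^2)r+\frac{y^2}{4\nu^2r}\quad\text{for some }r\ge1 .
\end{equation}
\end{defn}

The identity $2(\re\sqrt w)^2=|w|+\re w$ shows that $\vartheta$ is continuous and that
\begin{equation}\label{equiv}
\mu\in\Omega_\nu\iff\vartheta(\mu/r)\ge\tfrac{1-\nu}{2}\ \text{ for some }r\ge1 .
\end{equation}
Minimizing over $r$ in \eqref{Omega} shows that $\Omega_\nu$ is closed. Its boundary consists of the arc $x=1-\nu^2+y^2/(4\nu^2)$ for $|y|\le2\nu\sqrt{1-\nu^2}$, continued by the rays $x=|y|\sqrt{1-\nu^2}/\nu$. If $\nu<\nu'$, then $\Omega_\nu$ lies in the interior of $\Omega_{\nu'}$. The sets decrease to $[1,\infty)$ as $\nu\downarrow0$.

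\begin{lem}\label{L1}
Let $\lambda_{\min}(\bH)\ge\gamma\ge1$, $2<p<\infty$ and $\nu=1-2/p$. Then
\begin{align}
\|(\mu\bI-\bH)^{-1}\|_p&\le1/\dist(\mu,\Omega_\nu),&&\mu\notin\Omega_\nu,\label{res}\\
\|e^{-t\bH}\|_p&\le e^{-2\gamma t/p},&&t\ge0.\label{semi}
\end{align}
\end{lem}

\begin{proof}
Let $\|\bm f\|_p=1$, $J(z)=|z|^{p-2}z$ and $W=\sum_i(\bH\bm f)_i\overline{J(f_i)}$. Treat the leader as a vertex $0$ with $f_0=0$, and give each edge $e=\{i,j\}$ its weight $w_e$, equal to $c_0a_{i,j}$ or $c_0b_i$. Put $F_e(s)=f_j+s(f_i-f_j)$. Since $F_e'$ is constant,
\begin{align*}
W&=\sum_ew_e(f_i-f_j)\overline{(J(f_i)-J(f_j))}\\
&=\sum_ew_e\int_0^1F_e'\,\overline{(J\circ F_e)'}\,ds .
\end{align*}
Discard the edges with $F_e\equiv0$. On the others, $F_e$ has at most one zero. Away from it, write $F_e'/F_e=u+\iu v$ and set
$$\alpha_e=(|F_e|^{p/2})'=\tfrac p2|F_e|^{p/2}u,\qquad\beta_e=|F_e|^{p/2}v .$$
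Because $4(p-1)/p^2=1-\nu^2$, the integrand equals
\begin{multline*}
|F_e|^p(u+\iu v)\big((p-1)u-\iu v\big)\\
=(1-\nu^2)\alpha_e^2+\beta_e^2+2\iu\nu\alpha_e\beta_e .
\end{multline*}
Let $r=\sum_ew_e\int\alpha_e^2$ and $g_i=|f_i|^{p/2}$, so that $\|\bm g\|_2=1$. The Cauchy--Schwarz inequality gives
$$r\ge\sum_ew_e(g_i-g_j)^2=\bm g^\tp\bH\bm g\ge\gamma$$
and $(\im W)^2\le4\nu^2r\sum_ew_e\int\beta_e^2$. Hence
$$\re W\ge(1-\nu^2)r+\frac{(\im W)^2}{4\nu^2r}.$$
Thus $W\in\Omega_\nu$ and $\re W\ge(1-\nu^2)\gamma\ge2\gamma/p$. H\"older's inequality gives $\|(\mu\bI-\bH)\bm f\|_p\ge|\mu-W|$, which proves \eqref{res}. Along $\dot{\bm f}=-\bH\bm f$, the bound on $\re W$ gives $\frac{d}{dt}\|\bm f\|_p\le-(2\gamma/p)\|\bm f\|_p$, which proves \eqref{semi}.
\end{proof}

\subsubsection{Distributed virtual systems}
We use the architecture of \cite{azar}. The leader signal is $z_r$, and $\bar{\bm z}_r=[z_r,\dots,z_r^{(n-1)}]^\tp$. The whole network is ON during $[\tau^{[\kappa]},\tau^{[\kappa]}+\sG^{[\kappa]})$. It is then OFF for a time $\sC^{[\kappa]}\ge0$, until $\tau^{[\kappa+1]}$. Here $\kappa=0,1,\dots$ and $\tau^{[0]}=0$. Let $\chi(t)$ be the indicator of the ON mode. Follower $i$ runs
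\begin{equation}\label{virtual}
\begin{aligned}
\dot{\bm\eta}_i&=\bA\bm\eta_i+c_0\bB\bk\,\bm\zeta_i,\\
\bm\zeta_i&=\chi(t)\Big[\sum_ja_{i,j}(\bm\eta_j-\bm\eta_i)+b_i(\bar{\bm z}_r-\bm\eta_i)\Big].
\end{aligned}
\end{equation}
The matrix $\bA$ is the $n\times n$ upper shift, $\bB=[0,\dots,0,1]^\tp$, and the gain $\bk=[k_1,\dots,k_n]$ has positive entries.

\begin{assumption}
The signal $z_r$ is of class $C^n$, and $|z_r^{(l)}|\le1$ for $l=1,\dots,n$.
\end{assumption}

A bound $c_z$ in place of $1$ multiplies all errors by $c_z$.

\begin{assumption}
There are $\sG_0,T>0$ such that $\sG^{[\kappa]}\ge\sG_0$ and $\tau^{[\kappa+1]}-\tau^{[\kappa]}\le T$ for all $\kappa$.
\end{assumption}

The schedule need not be periodic, and permanent communication is included.

\subsubsection{Problem formulation}
Fix the gain and the schedule. For $2\le p<\infty$, define
$$\cE_p(N,\gamma)=\sup\ \limsup_{t\to\infty}\Big(\frac1{N_H}\sum_i|\eta_{i,1}-z_r|^p\Big)^{1/p}.$$
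The supremum is over $\mathfrak N(N,\gamma)$, all leaders satisfying Assumption~1 and all initial states. Define $\cE_\infty$ in the same way with $\max_i|\eta_{i,1}-z_r|$. The objective is to determine how these quantities grow with $N$.

\begin{rem}
In \cite{azar}, the output $z_i$ of a random nonlinear plant is made to follow $\eta_{i,1}$. Neither the plant nor its noise enters \eqref{virtual}. If the local loops ensure $\limsup_t\mathbb E|z_i-\eta_{i,1}|\le\varepsilon$ for all $i$, then the ultimate mean error of each plant is within $\varepsilon$ of its virtual error. Our results concern \eqref{virtual} and do not depend on how those loops are designed.
\end{rem}

\section{Design and Analysis}

The stacked errors $\bm\varsigma_i=\bm\eta_i-\bar{\bm z}_r$ satisfy
\begin{equation}\label{error}
\dot{\bm\varsigma}=(\bI\otimes\bA-\chi\bH\otimes\bB\bk)\bm\varsigma-(\one\otimes\bB)z_r^{(n)} .
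\end{equation}
For a complex square matrix $\bX$, let $\bPhi_X(t,s)$ be the transition matrix of $\bI\otimes\bA-\chi\bX\otimes\bB\bk$. The scalar case $\bX=\mu$ is the \emph{mode}
\begin{equation}\label{mode}
\dot\by=(\bA-\mu\chi(t)\bB\bk)\by,\qquad\by\in\mathbb C^n .
\end{equation}
Call $\mu$ \emph{stable} if, for some $M,\delta>0$,
\begin{equation}\label{UES}
\|\bPhi_\mu(t,s)\|\le Me^{-\delta(t-s)},\qquad t\ge s\ge0 .
\end{equation}

\begin{assumption}
All real $\mu\ge1$ satisfy \eqref{UES} with common constants.
\end{assumption}

By diagonalization, this says precisely that all admissible networks are exponentially stable in the Euclidean norm with common constants. It covers the design of \cite{azar}, where $\bk=\bB^\tp\bP$ with $\bP>0$ and, for some $\delta_\alpha,\delta_\beta>0$,
\begin{equation}\label{riccati}
\begin{aligned}
\bA^\tp\bP+\bP\bA-2\bP\bB\bB^\tp\bP&\le-\delta_\alpha\bP,\\
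\bA^\tp\bP+\bP\bA&\le\delta_\beta\bP .
\end{aligned}
\end{equation}
Indeed, $\bA-\bB\bk$ is then Hurwitz, so $\bk$ is positive. For $\mu\ge1$, the function $\by^*\bP\by$ decays at rate at least $\delta_\alpha$ in the ON mode and grows at rate at most $\delta_\beta$ in the OFF mode. Assumptions 2 and 3 therefore hold when the cycle durations are bounded and $\inf_\kappa(\delta_\alpha\sG^{[\kappa]}-\delta_\beta\sC^{[\kappa]})>0$.

Let $\cU\subset\mathbb C$ be the set of couplings that are not stable. It contains $0$ and misses $[1,\infty)$. By Gronwall's inequality, \eqref{UES} at $\mu$ implies \eqref{UES} at $\mu'$ with rate $\delta-M\|\bB\bk\||\mu'-\mu|$. Hence $\cU$ is closed, and \eqref{UES} holds with common constants on each compact set that misses $\cU$. The exponent studied in this paper is
\begin{equation}\label{theta}
\boxed{\ \theta=\sup_{\mu\in\cU,\ r\ge1}\ \frac{1-\re\sqrt{1-\mu/r}}{2}\ }
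\end{equation}
It is nonnegative and depends only on the gain and the schedule.

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$ or $\gamma$. Since $\|\bH\|$ is not bounded on $\mathfrak N(N,\gamma)$, we first control strong couplings by a singular perturbation argument. Write $\bPsi_X^{\kappa,m}=\bPhi_X(\tau^{[\kappa+m]},\tau^{[\kappa]})$ for $m\ge1$.

\begin{lem}\label{L2}
Let Assumption 2 hold, and suppose that $\|e^{-t\bX}\|_p\le e^{-at}$ for all $t\ge0$, where $a>0$. There are a constant $C_0\ge2$ and $n\times n$ matrices $\bPsi_\infty^{\kappa,m}$ such that
\begin{align}
\|\bPhi_X(t,s)\|_p&\le C_0,\quad0\le t-s\le T,\label{short}\\
\|\bPsi_X^{\kappa,m}-\bI\otimes\bPsi_\infty^{\kappa,m}\|_p&\le C_0^m/a .\label{limit}
\end{align}
If Assumption 3 also holds, then $\|\bPsi_\infty^{\kappa,m}\|\le Me^{-\delta\sG_0m}$, and there is $a_0>1$ such that $a\ge a_0$ implies
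\begin{equation}\label{decay}
\|\bPhi_X(t,s)\|_p\le Ce^{-c(t-s)},\qquad t\ge s\ge0 .
\end{equation}
None of $C_0$, $\bPsi_\infty^{\kappa,m}$, $a_0$, $c$, $C$ depends on $\bX$, its size, $a$ or $p$.
\end{lem}

\begin{proof}
Use the coordinates $\bm v=(\by_1,\dots,\by_{n-1})$ and $\bm\sigma=\sum_qk_q\by_q$, where $\bm v$ is absent if $n=1$. The system becomes
\begin{align*}
\dot{\bm v}&=(\bI\otimes\bm S_{11})\bm v+(\bI\otimes\bm S_{12})\bm\sigma,\\
\dot{\bm\sigma}&=-k_n\chi\bX\bm\sigma+(\bI\otimes\bm S_{21})\bm v+S_{22}\bm\sigma,
\end{align*}
with coefficients $\bm S_{ij}$ that depend only on $\bk$. The term $-k_n\chi\bX$ generates contractions. Variation of constants and Gronwall's inequality give \eqref{short}.

Take a state of norm one at the start of an ON interval of length $\sG$, and measure time from that instant. The second equation gives
$$\|\bm\sigma(t)\|_p\le C(e^{-k_nat}+1/a),\qquad0\le t\le\sG .$$
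Since $\sG_0\le\sG\le T$, both $\|\bm\sigma(\sG)\|_p$ and $\int_0^{\sG}\|\bm\sigma\|_p\,dt$ are at most $C/a$. The ON map is therefore within $C/a$ of
$$(\bm v,\bm\sigma)\mapsto\big((\bI\otimes e^{\sG\bm S_{11}})\bm v,\bm0\big).$$
In the original coordinates, the OFF map is $\bI\otimes e^{\sC^{[\kappa]}\bA}$. Composing the two proves \eqref{limit} for $m=1$, with uniformly bounded $\bPsi_\infty^{\kappa,1}$. Define $\bPsi_\infty^{\kappa,m}$ as the product of $m$ consecutive matrices of this kind. Telescoping bounds the difference by $mC^m/a$, and \eqref{limit} follows after enlarging $C_0$.

Under Assumption 3, let $\bX=\mu\to+\infty$ in \eqref{limit} to obtain the bound on $\bPsi_\infty^{\kappa,m}$. Fix $m$ with $Me^{-\delta\sG_0m}\le1/4$, and put $a_0=4C_0^m$. If $a\ge a_0$, every block of $m$ cycles contracts by a factor of at most $1/2$. A block lasts at most $mT$, so \eqref{short} gives \eqref{decay}.
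\end{proof}

In particular, \eqref{UES} holds with common constants for $\re\mu\ge a_0$. Also, whenever $\bX=\bH$ satisfies a bound of the form \eqref{decay}, equation \eqref{error} gives
\begin{equation}\label{iss}
\limsup_{t\to\infty}\|\bm\varsigma(t)\|_p\le(C/c)\,N_H^{1/p}.
\end{equation}

For the lower bounds, the leader imitates an unstable mode on longer and longer time windows.

\begin{lem}\label{L3}
Let Assumptions 2 and 3 hold, and let $\mu\in\cU$. There are $c_\mu>0$ and a leader satisfying Assumption~1 such that, in every admissible network and for every $i$,
$$\limsup_{t\to\infty}|\eta_{i,1}-z_r|\ge c_\mu|\phi_i-1|,\quad\bm\phi=(\bH-\mu\bI)^{-1}\bH\one .$$
\end{lem}

\begin{proof}
Put $b=1+\|\bA\|+|\mu|\|\bB\bk\|$. We claim that for every $L\ge1$ there are $t\ge2L$ and a solution of \eqref{mode} with
\begin{equation}\label{window}
\|\by(t)\|=1,\qquad\|\by\|\le2\ \text{ on }[t-L,t].
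\end{equation}
Suppose that this fails for some $L$. From any time $t\ge2L$, one can then step back by at most $L$ and more than double the norm of a given nonzero solution. For $t>s\ge2L$, repeat this until a time in $[s-L,s]$ is reached. The process stops because $\by$ is bounded on $[s,t]$, and it takes at least $(t-s)/L$ steps. Hence
$$\|\by(t)\|\le2^{-(t-s)/L}e^{bL}\|\by(s)\| .$$
The interval $[0,2L]$ changes only the constant, so $\mu$ is stable. This contradiction proves the claim.

Apply the claim with $L_1=4$ and $L_{l+1}=t_l+4$. This gives solutions $\by^l$ and windows $I_l=[t_l-L_l,t_l]$ whose lengths tend to infinity and whose mutual distances are at least $4$. On a unit interval, the standard interpolation inequality reads
$$\sum_{q=0}^{n-1}\|g^{(q)}\|_\infty\le\epsilon\|g^{(n)}\|_\infty+C_\epsilon\|g\|_\infty .$$
Apply it to $g=y_1^l$ on $[t_l-1,t_l]$, where $|g^{(n)}|\le2b$, with $\epsilon=1/(4b)$. It yields $t_l'\in[t_l-1,t_l]$ with $|y_1^l(t_l')|\ge1/(2C_\epsilon)$. Multiply $\by^l$ by a scalar of modulus one so that $y_1^l(t_l')$ is real for even $l$ and purely imaginary for odd $l$.

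Take smooth cutoffs, with derivatives up to order $n$ bounded uniformly in $l$, that equal $1$ within distance $1/2$ of $I_l$ and vanish beyond distance $1$. On their supports, $\|\by^l\|\le2e^b$. Multiply $\re y_1^l$ by the $l$-th cutoff, mollify at scale $2^{-l}$, and sum over $l$. The terms have disjoint supports. Their sum $z_r$ is smooth, it is bounded together with its first $n$ derivatives, and
$$\max_{I_l}\|\bar{\bm z}_r-\re\by^l\|\to0 .$$

Since $\bH\one=c_0\bm{\mathcal B}\one$, system \eqref{virtual} reads
$$\dot{\bm\eta}=(\bI\otimes\bA-\chi\bH\otimes\bB\bk)\bm\eta+\chi\,\bH\one\otimes\bB\bk\bar{\bm z}_r .$$
It is exponentially stable, so $\bm\eta$ is bounded. Because $\bH\bm\phi-\bH\one=\mu\bm\phi$, the function $\re(\bm\phi\otimes\by^l)$ solves the same equation with $\re\by^l$ in place of $\bar{\bm z}_r$. Comparing the two solutions on $I_l$ gives
$$\eta_{i,1}(t_l')-z_r(t_l')=\re\big[(\phi_i-1)y_1^l(t_l')\big]+o(1)$$
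as $l\to\infty$. The even windows detect $\re(\phi_i-1)$, and the odd windows detect $\im(\phi_i-1)$. Thus the upper limit of the error is at least $|\phi_i-1|/(2\sqrt2C_\epsilon)$. Finally, divide $z_r$ by a constant so that Assumption~1 holds. Neither $z_r$ nor this constant depends on the network.
\end{proof}

We apply Lemma \ref{L3} to \emph{layered networks}. The followers form layers $V_0,\dots,V_{R-1}$, and unit-weight edges join consecutive layers only. A vertex of $V_l$ has $d$ neighbors in $V_{l-1}$ if $l\ge1$, and $d\varrho_l$ neighbors in $V_{l+1}$ if $l\le R-2$. Only the last layer is pinned, with $b_i=d\varrho_{R-1}$. Put $D=c_0d$.

For $\varrho>1$, let $\bm g$ equal $\varrho^{-l/2}$ on $V_l$. On that layer, $(\bH\bm g)_i/g_i\ge D[\varrho_l(1-\varrho^{-1/2})+1-\varrho^{1/2}]$. Pairing with a nonnegative eigenvector for $\lambda_{\min}(\bH)$, which exists by the Perron--Frobenius theorem, gives
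\begin{equation}\label{gap}
\lambda_{\min}(\bH)\ge D\min_l\big[\varrho_l(1-\varrho^{-1/2})+1-\varrho^{1/2}\big].
\end{equation}
The right side equals $D(\sqrt\varrho-1)^2$ when all $\varrho_l=\varrho$.

For $\mu\in\cU$, define $\psi_{-1}=\psi_0=1$ and, for $0\le l<R$,
\begin{equation}\label{rec}
D\big[\varrho_l(\psi_l-\psi_{l+1})+\psi_l-\psi_{l-1}\big]=\mu\psi_l .
\end{equation}
This is the recursion of an asymmetric platoon \cite{tangerman,herman2017}. The vector $\bm\psi$ equal to $\psi_l$ on $V_l$ satisfies $(\bH-\mu\bI)\bm\psi=\psi_R\bH\one$. If the network is admissible, then $\mu$ is not an eigenvalue of $\bH$, so $\psi_R\ne0$ and $\bm\phi=\bm\psi/\psi_R$. By Lemma \ref{L3}, each $i\in V_0$ has
\begin{equation}\label{root}
\limsup_{t\to\infty}|\eta_{i,1}-z_r|\ge c_\mu\big(|\psi_R|^{-1}-1\big).
\end{equation}

\begin{thm}\label{T1}
Under Assumptions 1--3, $\theta<1/2$, and for every $2\le p\le\infty$,
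\begin{equation}\label{main}
\lim_{N\to\infty}\frac{\log(1+\cE_p(N,1))}{\log N}=\max\Big\{\theta-\frac1p,\,0\Big\}.
\end{equation}
If $1/p>\theta$, then $\sup_N\cE_p(N,1)<\infty$.

Moreover, let $0<\beta<\theta$. There are one leader and a sequence of admissible networks with $N_H\to\infty$ in which some agent has ultimate error at least $N_H^\beta$. These networks are connected and have unit edge weights, a common coupling $c_0$, and uniformly bounded degrees and pinning gains.
\end{thm}

\begin{proof}
The compact sets $\Omega_\nu\cap\{\re\mu\le a_0\}$ decrease to $[1,a_0]$, which misses the closed set $\cU$. The half-plane $\re\mu\ge a_0$ also misses $\cU$. Hence $\Omega_\nu\cap\cU=\emptyset$ for some $\nu>0$, and \eqref{equiv} gives $\theta<1/2$.

\emph{Upper bound.} Let $\theta<1/p<1/2$. Put $\nu=1-2/p$ and fix $\nu'$ with $\nu<\nu'<1-2\theta$. Constants in this part may depend on $p$ and $\nu'$, but not on the network. By \eqref{equiv}, $\Omega_{\nu'}$ misses $\cU$. Its part in $\re\mu\le a_0$ is compact, so \eqref{UES} holds on all of $\Omega_{\nu'}$ with common constants. Also, $\re\mu\ge c|\mu|$ there. By Lemma~\ref{L2}, the entire function $\bm\Delta(\mu)=\bPsi_\mu^{\kappa,m}-\bPsi_\infty^{\kappa,m}$ satisfies
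\begin{equation}\label{Delta}
\|\bm\Delta(\mu)\|\le C\min\{e^{-cm},\,C_0^m/|\mu|\},\qquad\mu\in\Omega_{\nu'},
\end{equation}
uniformly in $\kappa$ and $m$.

Let $\Gamma$ be the positively oriented boundary of $\Omega_{\nu'}$. The eigenvalues of an admissible $\bH$ lie in the interior of this region, and $\bm\Delta$ vanishes at infinity in it. Cauchy's formula, applied at each eigenvalue, gives
$$\bPsi_H^{\kappa,m}=\bI\otimes\bPsi_\infty^{\kappa,m}+\frac1{2\pi\iu}\int_\Gamma(\mu\bI-\bH)^{-1}\otimes\bm\Delta(\mu)\,d\mu .$$
The contour misses both $0$ and $\Omega_\nu$, and its rays have a strictly larger opening angle than those of $\Omega_\nu$. Thus $\dist(\mu,\Omega_\nu)\ge c|\mu|$ on $\Gamma$. By \eqref{res} and \eqref{Delta},
\begin{align*}
\|\bPsi_H^{\kappa,m}\|_p&\le Ce^{-cm}+C\int_\Gamma\min\Big\{e^{-cm},\frac{C_0^m}{|\mu|}\Big\}\frac{|d\mu|}{|\mu|}\\
&\le C(1+m)e^{-cm},
\end{align*}
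where the integral is split at $|\mu|=C_0^me^{cm}$. By \eqref{semi}, the bound \eqref{short} applies to $\bH$. Therefore $\bH$ satisfies a bound of the form \eqref{decay}, and \eqref{iss} gives $\sup_N\cE_p(N,1)<\infty$. The case $p=2$ follows because power means increase with $p$.

If $1/p\le\theta$, take any $p'$ with $\theta<1/p'<1/2$. Since $\|\cdot\|_p\le\|\cdot\|_{p'}$, we get $\cE_p(N,1)\le CN^{1/p'-1/p}$. Letting $1/p'\downarrow\theta$ proves the upper bound in \eqref{main}.

\emph{Lower bound.} There is nothing to prove if $\theta=0$. Let $0<\beta<\beta'<\theta$. By continuity of $\vartheta$, there are $\mu\in\cU$ and $r>1$ with $\vartheta(\mu/r)>\beta'$. For an integer $\ell\ge1$, put
$$\varrho=e^h=2^{1/\ell},\qquad D=r/(\sqrt\varrho-1)^2 .$$
First consider \eqref{rec} with all $\varrho_l=\varrho$. Its characteristic roots are $e^{-h/2\pm\omega}$, where
$$\sinh^2(\omega/2)=(1-\mu/r)\sinh^2(h/4).$$
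As $h\to0$, we may take $\omega=\frac h2\sqrt{1-\mu/r}+O(h^3)$. The larger modulus of the two roots is then
$$\exp\big(-h\,\vartheta(\mu/r)+O(h^3)\big).$$
Fix $\ell$ so large that this is less than $\varrho^{-\beta'}$. In a suitable norm on $\mathbb C^2$, the map $(\psi_l,\psi_{l-1})\mapsto(\psi_{l+1},\psi_l)$ has norm less than $\varrho^{-\beta'}$. The right side of \eqref{gap} equals $r>1$. Both strict inequalities persist, with the same $D$, when every $\varrho_l$ is close enough to $\varrho$. In that case
\begin{equation}\label{psiR}
\lambda_{\min}(\bH)\ge1,\qquad|\psi_R|\le C\varrho^{-\beta'R}\quad\text{for all }R .
\end{equation}

It remains to realize such ratios by graphs. Choose rationals $\varrho_0,\dots,\varrho_{\ell-1}>1$ that are this close to $\varrho$ and have product $2$, and extend them periodically. Choose a positive integer $d$ such that $d\varrho_l$ and $m_l=d\varrho_0\cdots\varrho_{l-1}$ are integers for $0\le l<\ell$. They are then integers for all $l$, because $m_{l+\ell}=2m_l$. Put $c_0=D/d$, and label the vertices of $V_l$ by $0,\dots,m_l-1$. Join vertex $j$ of $V_{l+1}$ to the vertices
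$$jd,\ jd+1,\ \dots,\ jd+d-1\pmod{m_l}$$
of $V_l$. These are distinct since $m_l\ge d$. Since $dm_{l+1}=(d\varrho_l)m_l$, each vertex of $V_l$ receives exactly $d\varrho_l$ edges. For $R\ge2$ the graph is connected, because $m_0=d$ and so $V_0$ and $V_1$ are completely joined.

The size $N_R=\sum_{l<R}m_l$ lies between $c\varrho^R$ and $C\varrho^R$. By \eqref{root} and \eqref{psiR}, the agents of $V_0$ have ultimate error at least $N_R^\beta$ for large $R$. This proves the last assertion and gives $\cE_p(N_R,1)\ge N_R^{\beta-1/p}$. The ratios $N_{R+1}/N_R$ are bounded, and $\cE_p$ is nondecreasing in $N$. Letting $\beta\uparrow\theta$ proves \eqref{main}.
\end{proof}

The next question is whether some gain or schedule makes $\theta$ vanish. For time-invariant platoons, the obstruction comes from a Bode-type integral \cite{seiler,herman2015}. An aperiodic schedule has no transfer function, so we apply the maximum principle in the coupling $\mu$.

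\begin{thm}\label{T2}
Under Assumptions 2 and 3, $\theta=0$ if $n=1$. If $n\ge2$, then $\cU$ contains a point with positive real part, and $\theta>0$.
\end{thm}

\begin{proof}
Put $\bar\chi=\sG_0/(2T)$. An interval of length $L\ge4T$ contains at least $L/(2T)$ complete cycles, so its ON time is at least $\bar\chi L$. For $n=1$ we have $\Phi_\mu(t,s)=\exp(-\mu k_1\int_s^t\chi)$, and hence $\cU=\{\re\mu\le0\}$. On this set $\re\sqrt{1-\mu/r}\ge1$, so $\theta=0$.

Let $n\ge2$. Let $\by(t;\mu)$ solve \eqref{mode} with $\by(0)=[1,0,\dots,0]^\tp$, and put
$$w_t(\mu)=t^{-1}\log\max\{1,|y_1(t;\mu)|\}.$$
The solution is entire in $\mu$, so $w_t$ is continuous and subharmonic. Also $0\le w_t\le C$ on $|\mu|\le2$, uniformly in $t>0$.

Take $\mu=-x$ with $x>0$. The matrix in \eqref{mode} is then nonnegative. All components of $\by$ are nonnegative, $y_1$ is nondecreasing, and $y_1^{(n)}\ge xk_1\chi y_1$. For $L\ge4T$, Taylor's formula gives
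\begin{align*}
y_1(t+2L)&\ge\int_t^{t+L}\frac{(t+2L-s)^{n-1}}{(n-1)!}\,xk_1\chi(s)y_1(s)\,ds\\
&\ge\frac{xk_1\bar\chi L^n}{(n-1)!}\,y_1(t).
\end{align*}
For small $x$, choose $L\ge4T$ so that the last fraction equals $e$. Iteration yields
\begin{equation}\label{rootgrowth}
\liminf_{t\to\infty}w_t(-x)\ge1/(2L)=c\,x^{1/n}.
\end{equation}

Suppose that every $\mu$ with $\re\mu>0$ is stable. For $x<1/2$, the half-disk $\{|\mu-x|<1,\ \re\mu<x\}$ contains $-x$, and $w_t\to0$ pointwise on its diameter. The harmonic measure of its semicircle, seen from $-x$, is $\frac4\pi\arctan2x$. Subharmonicity and dominated convergence give $\limsup_tw_t(-x)\le Cx$. Since $n\ge2$, this contradicts \eqref{rootgrowth} for small $x$.

Hence some $\mu\in\cU$ has $\re\mu>0$. Then $\vartheta(\mu/r)=\re\mu/(4r)+O(r^{-2})$ is positive for large $r$.
\end{proof}

Thus the rule $c_0\lambda_{\min}(\bm{\mathcal L}+\bm{\mathcal B})\ge1$ permits polynomial growth whenever $n\ge2$. The last theorem determines how much stronger the coupling must be.

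\begin{thm}\label{T3}
Let $n\ge2$ and let Assumptions 1--3 hold. There are $c,C>0$, depending only on the gain and the schedule, such that
$$cN^{c/\gamma}\le1+\cE_\infty(N,\gamma)\le CN^{C/\gamma}$$
for all $N\ge1$ and $\gamma\ge1$. Consequently, for a sequence $\gamma_N\ge1$, the errors $\cE_\infty(N,\gamma_N)$ are bounded if and only if $\liminf_{N\to\infty}\gamma_N/\log N>0$.
\end{thm}

\begin{proof}
If $\gamma>a_0$, take $p=2\gamma/a_0$. Then \eqref{semi} gives $\|e^{-t\bH}\|_p\le e^{-a_0t}$. The constants of Lemma \ref{L2} do not depend on $p$, so \eqref{iss} gives $\cE_\infty(N,\gamma)\le CN^{a_0/(2\gamma)}$. If $\gamma\le a_0$, the same bound follows from $\cE_\infty(N,\gamma)\le\sqrt N\,\cE_2(N,1)\le C\sqrt N$.

For the lower bound, use Theorem \ref{T2} to fix $\mu\in\cU$ with $\re\mu>0$. Take the layered network with $d=1$, $|V_0|=1$, all $\varrho_l=4$, and $c_0=\gamma$. This is a $4$-ary tree with $(4^R-1)/3$ followers, and \eqref{gap} gives $\lambda_{\min}(\bH)\ge\gamma$. The characteristic equation of \eqref{rec} is
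\begin{equation}\label{tree}
4s+1/s=5-\mu/\gamma .
\end{equation}
Its roots are $1-\mu/(3\gamma)+O(\gamma^{-2})$ and $1/4+O(\gamma^{-1})$. For $\gamma$ at least some $\gamma_0\ge1$, they are at least $1/2$ apart and have modulus at most $e^{-c/\gamma}$. Hence $|\psi_R|\le Ce^{-cR/\gamma}$. The largest such tree with at most $N$ followers has $R\ge\log_4N-1$, so \eqref{root} gives the lower bound. For $1\le\gamma<\gamma_0$, use $\cE_\infty(N,\gamma)\ge\cE_\infty(N,\gamma_0)$ and decrease $c$.
\end{proof}

\begin{rem}
The polynomial growth is tied to correcting only the last state in \eqref{virtual}. Suppose instead that $\dot{\bm\eta}_i=\bA\bm\eta_i+c_0\bm\zeta_i$, as in the distributed observer of \cite{su}. The transition matrix is then $e^{-\bH\int_s^t\chi}\otimes e^{(t-s)\bA}$. For admissible networks, $\|e^{-s\bH}\one\|_\infty\le\min\{1,\sqrt Ne^{-s}\}$. Under Assumptions 1 and 2, every ultimate error is therefore at most
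$$\int_0^\infty\frac{s^{n-1}}{(n-1)!}\min\{1,\sqrt Ne^{-\bar\chi(s-4T)}\}\,ds=O(\log^nN).$$
This change needs no additional communication. It is available for virtual systems, but not for physical integrator chains.
\end{rem}

\section{Numerical results}

Both examples below are computed from closed-form expressions.

\subsubsection{A third-order design on a tree}
Let $n=3$ and $\sC^{[\kappa]}=0$. Write $\bm Q=2\bP\bB\bB^\tp\bP-\bA^\tp\bP-\bP\bA$, and take
$$\bP=\begin{bmatrix}4.8&1.4&2\\1.4&2.8&1.2\\2&1.2&2\end{bmatrix},\quad\bm Q=\begin{bmatrix}8&0&6.6\\0&0.08&0\\6.6&0&5.6\end{bmatrix}.$$
Both matrices are positive definite, so $\bk=[2,\,1.2,\,2]$ is a design of the form \eqref{riccati}. At $\mu=5/6$, the mode has characteristic polynomial $(s^2+1)(s+5/3)$. Hence $5/6\in\cU$, and the leader $z_r=\sin t$ generates a solution of this mode.

On the $4$-ary tree with $c_0=1$, equation \eqref{tree} has roots $2/3$ and $3/8$, and
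$$\psi_l=\tfrac{10}{7}\big(\tfrac23\big)^l-\tfrac37\big(\tfrac38\big)^l .$$
In steady state, layer $l$ moves as $(\psi_l/\psi_R)\sin t$. The error amplitude $1/\psi_R-1$ of the root takes the following values.
\begin{center}
\begin{tabular}{c|cccc}
$R$&3&5&8&10\\
$N$&21&341&21\,845&349\,525\\\hline
root error&1.50&4.41&17.0&39.4
\end{tabular}
\end{center}
The root error grows with exponent $\log_4(3/2)\approx0.292$, while the root-mean-square error stays bounded by Theorem~\ref{T1}. Formula \eqref{theta} gives $\theta\ge\vartheta(5/6)\approx0.296$.

\subsubsection{The effect of the OFF duration}
The simulation in \cite{azar} uses $n=2$ and $\bk=\bB^\tp\bP=[3.1623,\,3.6280]$. With permanent communication, $\mu$ is stable exactly when $k_2^2|\mu|^2\re\mu>k_1(\im\mu)^2$ \cite{yu}. Numerical maximization of \eqref{vartheta} along the boundary of this region gives $\theta\approx0.04$, so the growth is mild. Outages can raise the exponent arbitrarily close to $1/2$.

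\begin{prop}
Let $n=2$, $k_2^2>4k_1$ and $\alpha=k_1/k_2$. Consider the periodic schedule with a fixed ON duration $0<\sG\le2/\alpha$ and OFF duration $\sC$. There is $\sC_{\max}\in(0,\infty)$ such that Assumption 3 holds exactly when $\sC<\sC_{\max}$. Moreover, $\theta\to1/2$ as $\sC\uparrow\sC_{\max}$.
\end{prop}

\begin{proof}
For real $\mu\ge1$, the ON matrix has eigenvalues $-s_1<-s_2<0$ with $1/s_1+1/s_2=1/\alpha$. Put $e_j=e^{-s_j\sG}$. The one-cycle matrix $\bPsi_\mu$ has determinant $e_1e_2\in(0,1)$ and
$$\tr\bPsi_\mu=e_1+e_2-\sC\,\frac{s_1s_2(e_2-e_1)}{s_1-s_2}.$$
It is Schur stable exactly when $|\tr\bPsi_\mu|<1+e_1e_2$, that is, when
$$\sC<F(\mu):=\Big(\frac1{s_2}-\frac1{s_1}\Big)\frac{(1+e_1)(1+e_2)}{e_2-e_1}.$$
As $\mu\to\infty$, we have $\epsilon=\alpha/s_1\downarrow0$ and
$$\alpha F(\mu)=(1-2\epsilon)\big(1+e^{\alpha\sG/(1-\epsilon)}\big)+o(\epsilon).$$
The coefficient of $\epsilon$ in the expansion is $(\alpha\sG-2)e^{\alpha\sG}-2<0$. Thus $F$ approaches $(1+e^{\alpha\sG})/\alpha$ from below, and it attains its minimum $\sC_{\max}>0$ at a finite $\mu_*\ge1$. Assumption~3 fails if $\sC\ge\sC_{\max}$.

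Let $\sC<\sC_{\max}$. By \eqref{limit}, $\bPsi_\mu$ extends continuously to $\mu=\infty$. The limit has eigenvalues $0$ and $e^{-\alpha\sG}(1-\alpha\sC)\in(-1,1)$. The matrices $\bPsi_\mu$, $1\le\mu\le\infty$, form a compact family of Schur stable matrices, so their powers decay with common constants. Together with \eqref{short}, this proves Assumption~3.

Finally, $F$ is analytic and nonconstant on $[1,\infty)$. It therefore extends to an open holomorphic map near $\mu_*$. Any complex neighborhood of $\mu_*$ contains a solution of $F(\mu)=\sC$ once $\sC$ is close enough to $\sC_{\max}$. At such a point, $\bPsi_\mu$ has the eigenvalue $-1$, so $\mu\in\cU$. Since $\vartheta$ is continuous and $\vartheta(\mu_*)=1/2$, we conclude that $\theta\to1/2$.
\end{proof}

For the gain of \cite{azar}, $k_2^2>4k_1$ and $2/\alpha\approx2.29$. The proposition thus applies to each fixed ON duration in the range $[0.5,2]$ used there. Note that $\sC_{\max}$ is the true stability limit of the periodic schedule, not the Lyapunov estimate $\sG\delta_\alpha/\delta_\beta$.

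\section{Conclusion}

This paper determined how the worst individual error of intermittently coupled integrator chains grows over undirected networks. Under Assumptions 1--3, the growth exponent is given by \eqref{theta}, and it lies strictly between $0$ and $1/2$ for every $n\ge2$. The real modes decide stability and keep the mean-square error bounded, whereas the worst individual error depends on the complex modes as well. For $n\ge2$, a coupling margin of order $\log N$ is necessary and sufficient to bound this error over all undirected networks. These are worst-case statements, and the extremal networks pin a positive fraction of the followers. The subpolynomial factor in \eqref{main} and the case of links that fail asynchronously remain open.

\begin{thebibliography}{99}\small

\bibitem{pecora} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, no. 10, 1998.

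\bibitem{li2010} Z. Li, Z. Duan, G. Chen, and L. Huang, ``Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 57, no. 1, 2010.

\bibitem{zhang2011} H. Zhang, F. L. Lewis, and A. Das, ``Optimal design for synchronization of cooperative systems: State feedback, observer and output feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 8, 2011.

\bibitem{azar} A. Azarbahram, ``Tracking consensus of networked random nonlinear multi-agent systems with intermittent communications,'' arXiv:2401.05808, 2024.

\bibitem{tegling2023} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708, 2022.

\bibitem{tegling2019} E. Tegling, R. H. Middleton, and M. M. Seron, ``Scalability and fragility in bounded-degree consensus networks,'' arXiv:1907.02717, 2019.

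\bibitem{pirani} M. Pirani, E. Moradi Shahrivar, B. Fidan, and S. Sundaram, ``Robustness of leader-follower networked dynamical systems,'' arXiv:1604.08651, 2016.

\bibitem{besselink} B. Besselink and S. Knorn, ``Scalable input-to-state stability for performance analysis of large-scale networks,'' \emph{IEEE Control Syst. Lett.}, vol. 2, no. 3, 2018.

\bibitem{hansson} J. Hansson and E. Tegling, ``Closed-loop design for scalable performance of vehicular formations,'' preprint, 2024.

\bibitem{seiler} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 10, 2004.

\bibitem{tangerman} F. M. Tangerman, J. J. P. Veerman, and B. D. Sto\v{s}i\'c, ``Asymmetric decentralized flocks,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 11, 2012.

\bibitem{herman2015} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 8, 2015.

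\bibitem{herman2017} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry,'' arXiv:1410.3943, 2014.

\bibitem{liskevich} V. A. Liskevich and M. A. Perelmuter, ``Analyticity of submarkovian semigroups,'' \emph{Proc. Amer. Math. Soc.}, vol. 123, no. 4, 1995.

\bibitem{haase} M. Haase, P. C. Kunstmann, and H. Vogt, ``On the numerical range of generators of symmetric $L_\infty$-contractive semigroups,'' arXiv:1603.08862, 2016.

\bibitem{davies} E. B. Davies, B. Simon, and M. Taylor, ``$L^p$ spectral theory of Kleinian groups,'' \emph{J. Funct. Anal.}, vol. 78, no. 1, 1988.

\bibitem{su} Y. Su and J. Huang, ``Cooperative output regulation of linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 4, 2012.

\bibitem{yu} W. Yu, G. Chen, and M. Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems,'' \emph{Automatica}, vol. 46, no. 6, 2010.

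\end{thebibliography}

\end{document}
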